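# The Empirical Wasserstein Distance to a Set of Measures for Arbitrary Hypothesis Classes: A Sharp Multiscale Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared Wasserstein distance $R_n$ from an empirical measure to the set of distributions that agree with the true one on a hypothesis class. Si, Blanchet, Ghosh and Squillante showed that $R_n$ escapes the curse of dimensionality for functions of linearly independent projections, and left general classes open. We bound $\mathbb E R_n$ for every class of continuous functions, when the true law has a density bounded above and below. The bound depends only on the linear dimension of the class at each resolution, and it is attained up to constants for every dyadic growth profile of these dimensions. It implies that overlapping $k$-dimensional marginals cost the same, in order, as a single one: $1/n$ for $k=1$, $(\log n)/n$ for $k=2$, and $n^{-2/k}$ for $k\ge3$. The same upper bounds hold for conditional moment restrictions, uniformly in the moment functions. In the parametric regime we obtain a weighted chi-square limit for infinite-dimensional classes.

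## 1 Introduction

This paper concerns the cost of moving an empirical measure onto the set of distributions that have the correct expectations over a class of functions. Let $P_n$ be the empirical measure of i.i.d. samples $X_1,\dots,X_n$ from a law $P_*$ on a compact set $\Omega\subset\mathbb R^d$. Let $V\subset\mathcal C(\Omega)$ be the linear span of a hypothesis class and the constants. We consider

$$R_n=\inf\{\mathcal W_2^2(P,P_n):\ P\in\mathcal P(\Omega),\ Pf=P_*f\text{ for all }f\in V\}.$$

If $V=\mathcal C(\Omega)$, then $R_n=\mathcal W_2^2(P_*,P_n)$, which is typically of order $n^{-2/d}$ for $d\geq 3$. Si et al. [20] proposed that the Wasserstein distance succeeds in practice because its users care about a smaller class. They proved the duality

$$R_n=\sup_{f\in V}\{P_*f-P_nf^c\},\qquad f^c(x)=\max_{z\in\Omega}\{f(z)-|z-x|^2\},\tag{1}$$

and analyzed sums of functions of $K\le d$ linearly independent projections. A linear change of variables reduces the upper bound for that example to $K$ one-dimensional problems. They named convergence for general classes as a direction for future work.

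The obstacle is that $f^c$ need not belong to $V$, so the dual variable cannot be assumed regular. Indeed, with three prescribed pairwise marginals and a Lipschitz cost, the dual solution of a transport problem can be discontinuous [14, Example 2.28]. On the primal side, correcting one marginal disturbs those that overlap it.

Our first contribution is a bound for all classes. Let $N_j$ be the dimension of $V$ on a random grid of mesh $2^{-j}$, as defined in Section 2.1. We prove

$$\mathbb E R_n\le C\inf_{J\ge0}\Big\{4^{-J}+\frac1n\sum_{j=0}^J4^{-j}N_j\Big\}.\tag{2}$$

The constant does not depend on $V$, and no modulus of continuity is assumed. We also show that (2) is attained for every dyadic growth profile and every $n$.

Our second contribution is to apply (2) to overlapping marginals, where we find the exact order of $\mathbb ER_n$, and to conditional moment restrictions. Our third is a limit law for $nR_n$ when the series in (2) converges. The limit theorem of [20] has a hypothesis that forces finite dimension (Remark 3), and ours does not.

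For finitely many smooth constraints, the limit of $nR_n$ was found by Blanchet, Kang and Murthy [5] and refined by Lin et al. [17]. Particular infinite families of constraints appear in Blanchet et al. [6], who project a smoothed empirical measure onto martingale laws in the adapted distance, and in Ruan [19], who treats the convex order. Weed and Bach [21] and Bartl and Eckstein [4] obtain fast rates from low-dimensional or graphical structure in $P_*$, whereas our $P_*$ has neither. Gao [13] and Azizian et al. [3] give dimension-free exponents for the radius in distributionally robust optimization, under regularity and complexity assumptions on the losses. To our knowledge, neither a bound of the form (2) nor the rate for general overlapping marginals of dimension $k\ge2$ was known.

Section 2 states the bound and its optimality. Section 3 treats marginals and conditional moments, and Section 4 gives the limit law. Complete proofs are in Appendix A.

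**Notation.** We write $Pf=\int f\,dP$, $z_+=\max(z,0)$ and $[z]_t=\max(-t,\min(z,t))$. The symbol $|\cdot|$ denotes Euclidean norm, volume or cardinality. Function norms refer to Lebesgue measure. The variables $\epsilon_i$ are independent uniform signs. Positive constants $c,C$ may change from line to line.

## 2 Main Result

### 2.1 Dimension at a Given Resolution

**Assumption 1.** For some $\kappa\ge1$, we have $\Omega=\Phi([0,1]^d)$ with $\Phi$ and $\Phi^{-1}$ both $\kappa$-Lipschitz, and $P_*$ has a density between $1/\kappa$ and $\kappa$ on $\Omega$.

Every convex body is such a domain. The *cells of level $j$* are the images under $\Phi$ of the $2^{jd}$ dyadic cubes of side $2^{-j}$.

**Definition 1.** A *design of level $j$* is a random set $Z$ with one point $Z_Q$ in each cell $Q$ of level $j$, such that $Z_Q$ has a density between $1/(\kappa|Q|)$ and $\kappa/|Q|$ on $Q$. The points may be arbitrarily dependent. We set

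$$N_j=\inf_Z\ \mathbb E\dim\{f|_Z:f\in V\}.$$

Thus $1\le N_j\le2^{jd}$. Dependence between the points is what makes $N_j$ small. On a randomly shifted grid in the cube, for instance, the functions of $k$ given coordinates have dimension $2^{jk}$.

### 2.2 The Multiscale Bound

**Theorem 1.** *Under Assumption 1, inequality (2) holds for every $V$ and every $n\ge1$, with $C$ depending only on $d$ and $\kappa$.*

*Sketch of proof.* We replace $f^c$ in (1) by a smaller function, built from the values of $f$ on designs of all levels. Its increment at level $j$ is clipped at size $4^{-j}$. An exchangeability argument shows that its mean exceeds $P_*f$ by a multiple of a multiscale energy of $f$. The same energy controls the variances of the increments. Each level then contributes a sampling error of order $4^{-j}N_j/n$. See Appendix A.1. $\square$

If $N_j\le C2^{\gamma j}$, Theorem 1 gives $\mathbb ER_n\le Cr_\gamma(n)$ for $n\ge2$, where

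$$r_\gamma(n)=\begin{cases}1/n,&\gamma<2,\\(\log n)/n,&\gamma=2,\\ n^{-2/\gamma},&\gamma>2.\end{cases}$$

More generally, the rate is parametric whenever $\sum_j4^{-j}N_j<\infty$.

**Example 1.** For $V=\mathcal C(\Omega)$ we have $N_j=2^{jd}$. We recover the classical rates for $\mathbb E\mathcal W_2^2(P_*,P_n)$, including the correct logarithm in the plane [1, 12].

**Example 2.** If $\dim V=N$, then $N_j\le\min(N,2^{jd})$. For $d\ge3$ this gives $\mathbb ER_n\le CN^{1-2/d}/n$, however irregular the functions are.

The next result shows that (2) cannot be improved in terms of the dimensions $N_j$.

**Theorem 2.** *Let $P_*$ be uniform on $[0,1]^d$. Let $M_0=1$ and $M_j/M_{j-1}\in\{1,2,4,\dots,2^d\}$ for $j\ge1$. There is a class $V$ with $N_j\le3M_j$ for all $j$ such that, for all $n\ge1$,*

$$\mathbb ER_n\ge c_d\inf_{J\ge0}\Big\{4^{-J}+\frac1n\sum_{j=0}^J4^{-j}M_j\Big\}.$$

In particular, the bounds $N_j=O(M_j)$ guarantee the parametric rate if and only if $\sum_j4^{-j}M_j<\infty$. The proof is in Appendix A.2.

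**Remark 1.** Some regularity of $P_*$ is necessary. Let $d\geq3$, and let $V$ prescribe the laws of $x_1,\dots,x_d$ and $x_1+\dots+x_d$ on the cube, so that $N_j\le C2^j$. Let $P_*$ be uniform on $2n$ points that are $cn^{-1/d}$-separated and whose coordinates are linearly independent over $\mathbb Q$. The constraints then force $P=P_*$. At least half of the atoms are unsampled, so $R_n\ge cn^{-2/d}$.

## 3 Overlapping Marginals and Conditional Moments

Fix rational $k\times d$ matrices $A_1,\dots,A_K$ and functions $p_1,\dots,p_K\in\mathcal C(\Omega)$. Consider

$$V=\Big\{a+\sum_{l=1}^Kp_l(x)f_l(A_lx):\ a\in\mathbb R,\ f_l\in\mathcal C(\mathbb R^k)\Big\}.\tag{3}$$

A term with $p_l\equiv1$ prescribes the law of $A_lX$. A term with $\mathbb E_{P_*}[p_l(X)\mid A_lX]=0$ imposes that conditional moment restriction on $P$. There is no restriction on $K$ or on how the row spaces intersect.

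**Theorem 3.** *Under Assumption 1, the class (3) satisfies $\mathbb ER_n\le Cr_k(n)$ for $n\ge2$. The constant depends on $d,\kappa,A_1,\dots,A_K$ but not on $p_1,\dots,p_K$. If $p_l\equiv1$ and $\operatorname{rank}A_l=k$ for some $l$, then also $\mathbb ER_n\ge cr_k(n)$.*

The proof is in Appendix A.3. For example, in every dimension $d\geq2$, the expected cost of making all $\binom d2$ bivariate marginals exactly correct is of order $(\log n)/n$. A linear change of variables preserves Assumption 1, so the theorem also covers the linearly independent real directions of [20].

**Remark 2.** If $\delta\ge R_n$, then $P_*f\le\sup\{Pf:\mathcal W_2^2(P,P_n)\le\delta\}$ for all $f\in V$. By Markov's inequality, the choice $\delta=Cr_k(n)/\alpha$ therefore makes the robust loss an upper bound on the true loss with probability at least $1-\alpha$. This holds simultaneously for all sums of continuous functions of $k$ coordinates each, with no norm constraint.

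## 4 Limit Distribution

Let $\mathcal H$ consist of the functions $h\in H^1(\Omega)$ that satisfy $P_*h=0$ and are $L^1$ limits of elements of $V$. By the Poincaré inequality, it is a Hilbert space with norm $\|h\|_{\mathcal H}^2=P_*|\nabla h|^2$.

**Assumption 2.**

1. $\sum_j4^{-j}N_j<\infty$.
2. The density of $P_*$ is Lipschitz on $\Omega$.
3. The Lipschitz functions in $V\cap\mathcal H$ are dense in $\mathcal H$.

**Theorem 4.** *Under Assumptions 1 and 2, the form $(h,h')\mapsto P_*(hh')$ is of trace class on $\mathcal H$. If $\lambda_1,\lambda_2,\dots$ are its eigenvalues and $\xi_1,\xi_2,\dots$ are independent standard Gaussians, then*

$$nR_n\Rightarrow\sum_a\lambda_a\xi_a^2.$$

*Sketch of proof.* Finite-dimensional subspaces give the lower bound. For the upper bound, we move the sample along a smooth vector field that cancels its first few empirical coefficients. A refinement of Theorem 1 shows that the remaining constraints then cost an arbitrarily small multiple of $1/n$. See Appendix A.4. $\square$

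The first condition of Assumption 2 holds for (3) with $k=1$, after enlarging $\kappa$. Here are two cases in which the third also holds.

**Example 3.** Let $\Omega$ be convex and all $p_l\equiv1$. Fix a smooth probability density $\chi$ supported in the interior of $\Omega$, and put $S_th(x)=\int h((1-t)x+ty)\chi(y)\,dy$. This operator preserves $V$, is bounded from $L^1$ to $\mathcal C^1$, and converges strongly to the identity on $H^1$ as $t\to0$. The density condition follows.

**Example 4.** On the cube let $V=\{a+p(x)f(x_1)\}$, where $p$ is Lipschitz and vanishes identically on no slice $\{x_1=t\}$. The map

$$h\mapsto\int hp\,dx_2\cdots dx_d\Big/\int p^2\,dx_2\cdots dx_d$$

is a left inverse of $f\mapsto pf$, and is bounded on both $L^1$ and $H^1$. Hence the elements of $\mathcal H$ have the form $a+pf$ with $f\in H^1(0,1)$, and the density condition holds. Theorem 4 thus gives the null distribution of the Wasserstein projection test of $\mathbb E[p(X)\mid X^{(1)}]=0$, where $X^{(1)}$ is the first coordinate.

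**Remark 3.** The limit theorem in [20] assumes $\sup|f''|\le M\|f'\|_2$ on a linear space of univariate functions. By the Arzelà–Ascoli theorem, the $L^2$ unit ball of the derivatives is then precompact. That space is therefore finite-dimensional.

## 5 Discussion

The intuition of [20] holds in a general and sharp form: the linear dimensions of a class at each resolution bound the Wasserstein projection, and the bound is attained for every dyadic profile.

Three limitations remain. The exponents in Theorem 3 do not depend on $d$, but the constants do. We do not treat unbounded supports. Finally, $N_j$ is an exact rank, so (2) need not be sharp for an individual class. This is why Theorem 3 uses rational matrices, and extending it to all real matrices or to smooth nonlinear features may require an approximate notion of rank.

# Appendix A Proofs of Main Results

## A.1 Proof of Theorem 1

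Pulling back by $\Phi$ changes $R_n$ and all densities by bounded factors. We may therefore take $\Omega=[0,1]^d$, with a larger $\kappa$. Constants depend only on $d$ and $\kappa$ unless indicated.

If $P_*f=0$ and $\max f>d$, then $f^c>0$ everywhere. Hence (1) gives

$$R_n=\sup_{f\in\mathcal F}(-P_nf^c),\qquad\mathcal F=\{f\in V:P_*f=0,\ \max f\le d\}.$$

For measurability, $\mathcal F$ may be replaced by a countable dense subset containing any prescribed countable family.

**Probes.** Put $t_j=4d\,4^{-j}$ and $m=\lceil224\kappa^4\rceil$. At each *stage* $j\ge1$, draw $m$ independent copies of a design of level $j$ and one design of level $j+j_0$. Choose these designs with expected rank at most twice the infimum. Let $\omega$ denote all the designs, which are independent of the sample.

Suppose that $x$ lies in the level-$j$ cell $Q$.

- Let $Y_{j,a}(x)$, $a\le3^dm$, list the points of the $m$ copies that lie in $Q$ or in a cell touching $Q$, with repetitions near the boundary. Put $H_j(x)=\max_af(Y_{j,a}(x))$.
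- Consider the $d+1$ subcells of $Q$ of level $j+j_0$ at one vertex of $Q$ and its adjacent vertices. Their points in the finer design are the *nodes*. Let $I_j(x)$ be the affine interpolant of $f$ at the nodes. We fix $j_0=j_0(d)$ so large that the interpolation weights are always bounded on $Q$.

The points $Y_{j,a}(x)$ and the nodes are the *probes* of stage $j$. Write $\mathbf E$ and $\mathbf P$ for expectation and probability over $\omega$ and an independent uniform point $X$. Every probe $Y$ of stage $j$ satisfies

$$|Y(x)-x|^2\le t_j,\qquad Y(X)\text{ has density at most }C.\tag{A.1}$$

Set $H_0=I_0=0$. Then $f^c\ge H_j-t_j$ for all $j\ge0$.

**The minorant.** Fix $J\ge1$ and a constant $L\ge4$, to be chosen. Define

$$D_j=I_j-I_{j-1},\qquad B_{j,a}=f(Y_{j,a})-I_j,$$

$$\sigma_j(z)=[z]_{Lt_j}-[z]_{t_j},\qquad\pi_j(z)=\big|[z]_{Lt_j}-[z]_{Lt_j/2}\big|,\qquad\Pi_j=\pi_j(D_j)+\sum_a\pi_j(B_{j,a}).$$

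Let $F_0=0$ and

$$F_j=\sum_{i=1}^j\big([D_i]_{Lt_i}-16\Pi_i\big)+\max_a\sigma_j(B_{j,a}),\qquad g_f=\max_{0\le j\le J}(F_j-2t_j).$$

We also use the tails $T_i=\max_{i\le j\le J}(F_j-F_i-2t_j)$, so that $T_0=g_f$. A bar denotes the average over $\omega$.

Call stage $i$ *saturated* at $x$ if $|D_i|$ or some $|B_{i,a}|$ exceeds $Lt_i$. We have $\max_a\sigma_j(B_{j,a})=\sigma_j(H_j-I_j)$. So if no stage $i\le j$ is saturated, then

$$\Big|F_j+16\sum_{i\le j}\Pi_i-H_j\Big|\le t_j.\tag{A.2}$$

**The energy.** Put $\alpha_j=\mathbf P(H_j(X)\ge f(X)+4t_j)$ and $f_0=|f|\mathbf 1\{|f|\ge4t_0\}$. Define

$$\mathcal E(f)=t_J+\|f_0\|_1+\sum_{j=1}^Jt_j\alpha_j.$$

This does not depend on $L$. It is a level-set energy similar to those in [8].

**Proposition A1.** *For every $f\in\mathcal F$ and every $\omega$, $g_f\le f^c$.*

**Proposition A2.** *For a suitable $L=L(d,\kappa)$, every $f\in\mathcal F$ satisfies $P_*\bar g_f\ge c\,\mathcal E(f)-Ct_J$.*

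**Proposition A3.** *For $\lambda>0$, $0\le i<J$ and either sign,*

$$\mathbb E\sup_{f\in\mathcal F}\big\{\pm(P_*-P_n)\bar T_i-\lambda\mathcal E(f)\big\}\le\frac{C_\lambda}n\sum_{j=i}^{J+j_0}4^{-j}N_j.$$

*Proof of Theorem 1.* Propositions A1 and A2 give

$$-P_nf^c\le(P_*-P_n)\bar g_f-c\,\mathcal E(f)+Ct_J.\tag{A.3}$$

Proposition A3 with $i=0$ now bounds $\mathbb ER_n$ by a constant times the expression in (2) at index $J+j_0$. Indices at most $j_0$ are covered by $R_n\le d$. $\square$

### A.1.1 Proofs of Propositions A1 and A2

*Proof of Proposition A1.* Fix $j$. If no stage up to $j$ is saturated, (A.2) gives $F_j-2t_j\le H_j-t_j\le f^c$.

Otherwise let $i\le j$ be the first saturated stage. Then $\Pi_i\ge Lt_i/2$, and $\sum_{l<i}[D_l]_{Lt_l}=I_{i-1}\le H_{i-1}+4Lt_i$. Therefore

$$F_j\le H_{i-1}+\big(4+\tfrac43+1-8\big)Lt_i\le H_{i-1}-t_{i-1}\le f^c.\qquad\square$$

**Lemma A1.** *For $f\in\mathcal F$ there are a function $u\ge f_0$ and a Lipschitz function $G$ such that*

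$$|f(x)-f(y)|\le128d\,|x-y|^2+u(x)+u(y)\quad\text{for all }x,y,\tag{A.4}$$

$$\|u\|_1+\|f-G\|_1+\|G\|_{H^1}^2\le C\mathcal E(f).\tag{A.5}$$

*Proof.* For $x$ in a level-$j$ cell $Q$, let $\hat Q$ be the union of $Q$ and the cells touching it. Put

$$b_j(x)=|Q|^{-1}\big|\{y\in\hat Q:|f(y)-f(x)|\ge4t_j\}\big|.$$

By symmetry in $x,y$ and the lower bound on the design densities, $\int b_j\le2\cdot3^d\kappa\alpha_j$. Hence the function $r=t_J+\sum_{j=1}^Jt_j\mathbf 1\{b_j\ge1/2\}$ has integral at most $C\mathcal E(f)$. Take $u=32r+f_0$.

Given $x,y$, let $\theta=4d|x-y|^2+r(x)+r(y)$. If $\theta\ge t_1$, then

$$|f(x)-f(y)|\le8t_0+f_0(x)+f_0(y)\le32\theta+f_0(x)+f_0(y).$$

Otherwise let $j$ be the largest index with $t_j>\theta$. Then $1\le j<J$, the level-$j$ cells of $x$ and $y$ coincide or touch, and $b_j(x),b_j(y)<1/2$. So some $z$ in the cell of $x$ has $f(z)$ within $4t_j$ of both $f(x)$ and $f(y)$. Thus $|f(x)-f(y)|\le8t_j\le32\theta$. This proves (A.4).

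We next use the Hopf–Lax semigroup, as in [7]. For $0<s\le s_0=1/(128d)$, let

$$G_s(x)=\sup_y\{f(y)-u(y)-|x-y|^2/s\}.$$

By (A.4), $f-u\le G_s\le f+u$. The function $(s,x)\mapsto G_s(x)$ is locally Lipschitz and satisfies $\partial_sG_s=|\nabla G_s|^2/4$ almost everywhere. To see the identity, replace $f-u$ by its upper semicontinuous envelope and differentiate at a maximizer. It follows that

$$\int_{s_0/2}^{s_0}\|\nabla G_s\|_2^2\,ds\le8\|u\|_1.$$

Choose $s$ with $\|\nabla G_s\|_2^2\le C\|u\|_1$, and put $G=G_s-P_*G_s$. Since $|P_*G_s|\le\kappa\|u\|_1$, the Poincaré inequality gives (A.5). $\square$

*Proof of Proposition A2.* Write $g=g_f$. Let $\tau(x)$ be the first stage $j\le J$ with $\Pi_j>0$, or $J+1$ if there is none. By (A.2),

$$g\ge H_j-3t_j\quad\text{for }j<\tau.$$

*Positive part.* If $j<\tau$ and $H_j\ge f+4t_j$, then $g-f\ge t_j$. Summing geometric series gives

$$\sum_{j=1}^Jt_j\mathbf 1\{H_j\ge f+4t_j\}\le\tfrac43(g-f)_++\tfrac43t_\tau.$$

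Also $f_0\le2(g-f)_+$, because $f\le d$ and $g\ge-2t_0$. Hence

$$\mathcal E(f)-t_J\le4\,\mathbf E(g-f)_++2\,\mathbf Et_\tau.\tag{A.6}$$

*Negative part.* We have $f-g\le9t_1$. Where $f>g$, let $j\ge1$ be the least integer with $f-g\ge7t_j$. Then $f-g\le28t_j$, and either $j\ge\tau$ or $f\ge H_j+4t_j$. Thus

$$(f-g)_+\le28\sum_{j=1}^Jt_j\mathbf 1\{f\ge H_j+4t_j\}+28t_\tau.$$

Fix a level-$j$ cell. Let $Z^1,\dots,Z^m$ be the points of the $m$ copies in it, and let $Z^0$ be another independent copy. The events

$$E_a=\{f(Z^a)\ge\max_{b\ne a}f(Z^b)+4t_j\},\qquad 0\le a\le m,$$

are disjoint and equally likely. Each $E_a$ with $a\ge1$ implies $\max_{b\ge1}f(Z^b)\ge f(Z^0)+4t_j$. Comparing the law of $Z^0$ with the uniform law twice gives

$$\mathbf P(f(X)\ge H_j(X)+4t_j)\le\kappa^2\alpha_j/m.$$

Now $P_*\bar g\ge\kappa^{-1}\mathbf E(g-f)_+-\kappa\mathbf E(f-g)_+$. By (A.6) and the choice of $m$,

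$$P_*\bar g\ge\frac{\mathcal E(f)-t_J}{8\kappa}-C\,\mathbf Et_\tau.\tag{A.7}$$

*The stopping term.* Each $B_{j,a}$, and each $D_j$ with $j\ge2$, is a combination of probe values with bounded coefficients that sum to zero. By (A.4), its absolute value is at most $C(t_j+\max_Yu(Y))$, where $Y$ runs over the probes of stages $j-1$ and $j$. The same holds for $D_1$, since $|f|\le4t_0+u$.

For large $L$, the event $\Pi_j>0$ therefore forces $u(Y)\ge cLt_j$ for one of these probes. By (A.1),

$$\mathbf Et_\tau\le t_J+C\sum_jt_j\,|\{u\ge cLt_j\}|\le t_J+C\|u\|_1/L.$$

None of these constants depends on $L$. We conclude from (A.5) and (A.7) by taking $L$ large. $\square$

### A.1.2 Proof of Proposition A3

Let $\phi_q(z)=\min(|z|^q,1)$. Put $e_0=0$ and

$$e_j(f,\omega)=t_jP_*\Big[\phi_2(D_j/t_j)+\sum_a\phi_4(B_{j,a}/t_j)\Big].$$

**Lemma A2.** *For $f\in\mathcal F$, $\sum_{j=1}^J\bar e_j(f)\le C\mathcal E(f)$.*

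*Proof.* The functions $D_j$ and $B_{j,a}$ are linear in $f$, and $\phi_q(z+z')\le2^q(\phi_q(z)+\phi_q(z'))$. So we may treat $f-G$ and $G$ separately.

For $f-G$, use (A.1), (A.5), $\phi_4\le\phi_2$ and the inequality $\sum_jt_j\phi_2(z/t_j)\le C|z|$.

For $G$, Hajłasz's inequality [15] gives $w\ge0$ with $\|w\|_2\le C\|\nabla G\|_2$ and $|G(x)-G(y)|\le|x-y|(w(x)+w(y))$ for $x,y$ outside a null set. Thus $|B_{j,a}(G)|\le C\sqrt{t_j}\max_Yw(Y)$. Since $\sum_jt_j\phi_4(w/\sqrt{t_j})\le Cw^2$, the quartic terms sum to at most $C\|\nabla G\|_2^2$.

For the quadratic terms, let $\Delta_j$ be the $L^2$ distance from $G$ to the functions that are affine on each level-$j$ cell. For $j\ge2$, the operator $D_j$ annihilates such functions of level $j-1$. So (A.1) gives $\mathbf ED_j(G)^2\le C\Delta_{j-1}^2$, and also $\mathbf ED_1(G)^2\le C\|G\|_2^2$.

It remains to show $\sum_j4^j\Delta_j^2\le C\|\nabla G\|_2^2$, an elementary case of [11]. Let $c_\xi$ be the coefficients of $G$ in the orthonormal cosine basis, so that $\|\nabla G\|_2^2=\pi^2\sum_\xi|\xi|^2c_\xi^2$. Applying the Poincaré inequality twice on each cell to the low-frequency part gives

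$$\Delta_j^2\le2\sum_{|\xi|>2^j}c_\xi^2+C16^{-j}\sum_{|\xi|\le2^j}|\xi|^4c_\xi^2.$$

Multiply by $4^j$ and sum over $j$. $\square$

The next lemma bounds an offset Rademacher complexity [16] of clipped linear functions. A standard VC bound would lose a logarithm. We avoid this by combining Clarkson–Shor sampling [10] with a PAC-Bayes argument [9]. Put $\psi_2(z)=[z]_1$ and $\psi_4(z)=\operatorname{sign}(z)\phi_4(z)$.

**Lemma A3.** *Let $q\in\{2,4\}$ and $\lambda>0$. For every subspace $U\subset\mathbb R^n$ of dimension $N$,*

$$\mathbb E\sup_{v\in U}\sum_{i=1}^n\big(\epsilon_i\psi_q(v_i)-\lambda\phi_q(v_i)\big)\le C_\lambda N.\tag{A.8}$$

*Consequently, for every $N$-dimensional space $U$ of measurable functions,*

$$\mathbb E\sup_{v\in U}\Big\{\frac1n\sum_{i=1}^n\epsilon_i\psi_q(v(X_i))-\lambda P_*\phi_q(v)\Big\}\le\frac{C_\lambda N}n.\tag{A.9}$$

*Proof.* Assume $N\ge1$ and drop the subscript $q$. We have $\psi^2\le\phi$. For every $\delta\in(0,1)$,

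$$|\psi(z+w)+\psi(z-w)-2\psi(z)|\le\delta\phi(z)+C_\delta|w|^q.\tag{A.10}$$

For $q=2$, the left side is at most $2|w|$ and vanishes when $|z|,|w|\le1/2$. For $q=4$, it is at most $8(\min(|z|,1)+|w|)^3|w|$. Young's inequality gives (A.10) in both cases.

By monotone convergence, we may restrict $v$ to a ball. Choose $\eta>0$ with $\eta\sum_i|v_i|^q\le1$ on that ball.

*Reference measures.* For $R\subset\{1,\dots,n\}$, put $\|w\|_R^q=\sum_{i\in R}|w_i|^q+\eta\sum_i|w_i|^q$. Let $\mu_R$ be the law on $U$ with density proportional to $\exp(-\|w\|_R^q)$, and let $\ell_i(R)=\int|w_i|^q\,d\mu_R$. By homogeneity,

$$\sum_{i\in R}\ell_i(R)\le\int\|w\|_R^q\,d\mu_R=N/q.\tag{A.11}$$

We also claim that

$$\min(\ell_i(R),1)\le C\ell_i(R\cup\{i\}).\tag{A.12}$$

We may assume that $i\notin R$ and that $w_i$ has standard deviation $s>0$ under $\mu_R$. Its law is symmetric and log-concave. So its density is at most $C/s$ everywhere and at least $c/s$ on $[-cs,cs]$, and $\ell_i(R)\le Cs^q$. With $s'=\min(s,1)$, we obtain

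$$\ell_i(R\cup\{i\})=\frac{\int|w_i|^qe^{-|w_i|^q}d\mu_R}{\int e^{-|w_i|^q}d\mu_R}\ge\frac{c(s')^{q+1}/s}{Cs'/s},$$

which proves (A.12).

*Prior.* Fix $p,\delta\in(0,1/2)$, and choose $\theta\in(0,1)$ with $C_\delta\theta^q\le\delta$. Let $T(R)=\{i:\ell_i(R)>1\}$. The *pattern* of $v$ is the vector $(\psi(v_i))_{i\in T(R)}$, rounded toward zero to multiples of $\delta$.

A pattern is determined by a face of an arrangement of $M\le2|T(R)|/\delta$ hyperplanes in $U$. The number of patterns is therefore at most

$$\sum_{i\le N}2^i\binom Mi\le(p\delta)^{-N}(1+2p\delta)^M\le(p\delta)^{-N}e^{4p|T(R)|}.$$

Under the prior $\nu$, each index belongs to $R$ independently with probability $p$. Given $R$, we draw a uniform pattern and an independent $w\sim\mu_R$. Define $y\in\mathbb R^n$ to equal the pattern on $T(R)$ and $\psi(w_i)$ elsewhere.

*Posterior.* Given $v$, let $k=\sum_i\phi(v_i)$ and $S=\{i:|v_i|>1\}$, so that $|S|\le k$. Under $\nu_v$, the set $R$ is conditioned to avoid $S$, the pattern is that of $v$, and $w=v+\theta W$ with $W\sim\mu_R$.

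For $i\notin S$, we have $\mathbb E_{\nu_v}\ell_i(R\cup\{i\})=p^{-1}\mathbb E_{\nu_v}[\mathbf 1_{i\in R}\,\ell_i(R)]$. So (A.11) and (A.12) give

$$\mathbb E_{\nu_v}|T(R)|\le\mathbb E_{\nu_v}\sum_i\min(\ell_i(R),1)\le k+CN/p.\tag{A.13}$$

Also $\mathbb E_{\nu_v}\|v\|_R^q\le pk+1$.

The conditioning of $R$ contributes at most $2pk$ to the relative entropy of $\nu_v$ with respect to $\nu$. The pattern contributes the expected logarithm of the number of patterns. Given $R$, the variable $w$ contributes at most $N\log(1/\theta)+2^q(\|v\|_R^q+N)$. With $C$ absolute and $C'$ depending on $p,\delta$, this yields

$$\mathrm{KL}(\nu_v\|\nu)\le Cpk+C'N.$$

By (A.10), (A.13) and the symmetry of $W$,

$$\sum_i|\mathbb E_{\nu_v}y_i-\psi(v_i)|\le C\delta k+C'N,\qquad\mathbb E_{\nu_v}|y|^2\le Ck+C'N.$$

*Conclusion.* Let $\Xi=\log\mathbb E_\nu\exp(\delta\langle\epsilon,y\rangle-\delta^2|y|^2/2)$. It does not depend on $v$, and $\mathbb E\,\Xi\le0$ by Jensen's inequality. The Donsker–Varadhan inequality states that

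$$\mathbb E_{\nu_v}\big[\delta\langle\epsilon,y\rangle-\delta^2|y|^2/2\big]\le\mathrm{KL}(\nu_v\|\nu)+\Xi.$$

Hence, for all $v$ at once,

$$\sum_i\epsilon_i\psi(v_i)\le C(\delta+p/\delta)\sum_i\phi(v_i)+C'N+\Xi/\delta.$$

Taking $p=\delta^2$ and $\delta$ small proves (A.8).

For (A.9), let $P_n'$ be an independent copy of $P_n$. We have $P_n-3P_n'=2(P_n-P_n')-(P_n+P_n')$, so symmetrization gives

$$\mathbb E\sup_v(P_n-3P_*)\phi(v)\le2\,\mathbb E\sup_v\Big\{\frac2n\sum_i\epsilon_i\phi(v(X_i))-P_n\phi(v)\Big\}\le\frac{CN}n.$$

The last step uses (A.8) and the contraction principle stated below, since $\phi$ is a $2$-Lipschitz function of $\psi$. Combining this with (A.8) at $\lambda/3$ proves (A.9). $\square$

*Proof of Proposition A3.* Fix $\omega$. For functions $h_f$ and penalties $e(f)$, write

$$\mathfrak R(h;e)=\mathbb E\sup_{f\in\mathcal F}\Big\{\frac1n\sum_{l=1}^n\epsilon_lh_f(X_l)-e(f)\Big\}.$$

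This is subadditive and positively homogeneous in the pair $(h,e)$. It is unchanged if we negate $h$ or add a fixed constant to it. The contraction principle with a penalty [18] states that $\mathfrak R(\varphi\circ h;e)\le\mathfrak R(h;e)$ for every $1$-Lipschitz $\varphi$.

Let $n_j(\omega)$ be the dimension of $V$ restricted to the designs of stage $j$, with $n_0=0$. As $f$ varies, $D_j$ and $B_{j,a}$ range over linear spaces of dimension at most $n_j+n_{j-1}$ and $n_j$, respectively.

Consider the increment $\delta_j=(F_j-2t_j)-(F_{j-1}-2t_{j-1})$. The function $\delta_j/t_j$ is obtained from

$$\psi_2\Big(\frac{D_j}{Lt_j}\Big),\qquad\psi_4\Big(\frac{B_{j,a}}{Lt_j}\Big),\qquad\psi_4\Big(\frac{B_{j-1,a}}{Lt_{j-1}}\Big)$$

by boundedly many additions and $C$-Lipschitz maps of one variable, where $B_{0,a}=0$. Indeed, $\sigma_j$ and $\pi_j$ vanish on $[-t_j,t_j]$ and are constant beyond $\pm Lt_j$, and $\max(z,z')=z'+(z-z')_+$. So (A.9) gives, for every $\lambda>0$,

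$$\mathfrak R\big(\delta_j;\lambda(e_j+e_{j-1})\big)\le C_\lambda t_j(n_j+n_{j-1})/n.$$

Now write the tail in the nested form

$$T_i+2t_i=\big(\delta_{i+1}+(\delta_{i+2}+\cdots+(\delta_J)_+\cdots)_+\big)_+.$$

Alternating contraction and subadditivity loses no constant. Hence

$$\mathfrak R\Big(T_i;2\lambda\sum_{j\le J}e_j\Big)\le\frac{C_\lambda}n\sum_{j=i+1}^Jt_j(n_j+n_{j-1}).$$

Symmetrization gives $\mathbb E\sup_f\{\pm(P_*-P_n)h_f-2e(f)\}\le2\mathfrak R(h;e)$. Average over $\omega$ by Jensen's inequality, use Lemma A2 and $\bar n_j\le2mN_j+2N_{j+j_0}$, and rescale $\lambda$. $\square$

## A.2 Proof of Theorem 2

For each $j\geq1$, select $\log_2(M_j/M_{j-1})$ of the $d$ binary digits of $x$ in position $j$. The selected digits up to position $j$ divide the level-$j$ cells into $M_j$ groups of equal volume.

Fix a nonzero $b\in\mathcal C_c^\infty((0,1)^d)$ with $b\ge0$, extended periodically. Let $b_{j,a}(x)$ equal $b(2^jx)$ on group $a$ and zero elsewhere. Put $\mathcal J=\{0\}\cup\{j:M_j>M_{j-1}\}$. Let $V$ be spanned by $1$ and the $b_{j,a}$ with $j\in\mathcal J$.

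On a uniformly shifted grid of level $i$, all points have the same digits beyond position $i$. The constants and the functions with $j\ge i$ therefore span at most $M_i$ dimensions there. The remaining functions number at most $2M_i$. So $N_i\le3M_i$.

We will use twice that $f^c\le f+|\nabla f|^2/2$ whenever the Hessian of $f$ has operator norm at most $1$.

*Coarse levels.* We adapt the multiscale test function of [1]. Let $\beta_j=\sqrt{M_j/n}$, and let all sums in this step run over $j\in\mathcal J$ with $M_j\le n$, unless indicated. Then $\sum_j\beta_j\le4$ and

$$\Sigma:=\sum_j4^{-j}\beta_j^2\ge\frac3{4n}\sum_{i\ge0:\,M_i\le n}4^{-i}M_i.$$

The centered variable $z_{j,a}=M_j(P_*-P_n)b_{j,a}$ has variance at least $c\beta_j^2$ and fourth moment at most $C\beta_j^4$. By the Paley–Zygmund inequality, $\mathbb E\,z_{j,a}[z_{j,a}]_{\beta_j}\ge c\beta_j^2$. Take

$$f=\varepsilon\sum_jf_j,\qquad f_j=4^{-j}\sum_a[z_{j,a}]_{\beta_j}b_{j,a}.$$

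Then $\mathbb E(P_*-P_n)f\ge c\varepsilon\Sigma$, and the Hessian of $f$ is bounded by $C\varepsilon$.

For $j\le l$, integration by parts gives $|\int\nabla f_j\cdot\nabla f_l|\le C\beta_j\beta_l4^{-l}$. Hence $P_*|\nabla f|^2\le C\varepsilon^2\Sigma$. Replacing $X_1$ by an independent copy changes $\nabla f$ uniformly by at most $C\varepsilon\sum_j2^{-j}\beta_j^2\le C\varepsilon\sqrt\Sigma$. Therefore

$$\mathbb EP_n|\nabla f|^2=\mathbb E|\nabla f(X_1)|^2\le C\varepsilon^2\Sigma.$$

For a small constant $\varepsilon$, (1) gives $\mathbb ER_n\ge c\Sigma$.

*The first unresolved level.* If $M_j\le n$ for all $j$, the theorem follows by letting $J\to\infty$. Otherwise let $J+1$ be the first level with $M_{J+1}>n$. It belongs to $\mathcal J$, and each of its groups contains no sample with probability at least $1/e$.

Take $f=\varepsilon4^{-J-1}\sum_{a\text{ empty}}b_{J+1,a}$. Both $f$ and $\nabla f$ vanish on the sample, so $P_nf^c\le0$ for small $\varepsilon$. Thus $\mathbb ER_n\ge\mathbb EP_*f\ge c4^{-J}$. Averaging the two lower bounds proves the theorem. $\square$

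## A.3 Proof of Theorem 3

Every level-$j$ cell has diameter at most $C2^{-j}$ and contains a ball of radius $c2^{-j}$. Take $s=c'2^{-j}$ with $c'$ small, and let $\Lambda$ be a uniformly shifted copy of $s\mathbb Z^d$. Each cell $Q$ contains between $1$ and $C$ points of $\Lambda$. Choose $Z_Q$ uniformly among them.

The density of $Z_Q$ at $z\in Q$ is $s^{-d}/|(z+s\mathbb Z^d)\cap Q|$. So $Z$ is a design, after enlarging $\kappa$. Since $A_l$ is rational, $A_lZ$ is a bounded subset of a translate of $(s/q)\mathbb Z^k$ for a fixed integer $q$. Hence

$$N_j\le1+\sum_l\mathbb E|A_lZ|\le C2^{jk},$$

whatever the functions $p_l$ are. Theorem 1 gives the upper bound.

For the lower bound, let $\mu$ and $\mu_n$ be the images of $P_*$ and $P_n$ under the given $A_l$. Then $R_n\ge c\,\mathcal W_2^2(\mu,\mu_n)$, and comparing means gives $\mathbb ER_n\ge c/n$. This settles $k=1$ and any bounded range of $n$.

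For $k\ge2$, write $\mu=\alpha\nu+(1-\alpha)\nu'$, where $\alpha\in(0,1)$ and $\nu$ is uniform on a small cube. Let $n'$ be the binomial number of samples drawn from $\nu$, and let $\nu_{n'}$ be their empirical measure. Averaging over the other samples by Jensen's inequality, in the dual formula for $\mathcal W_1$, gives

$$\mathbb E\mathcal W_1(\mu,\mu_n)\ge\mathbb E\Big[\frac{n'}n\mathcal W_1(\nu,\nu_{n'})\Big]-\frac C{\sqrt n}.$$

The classical lower bounds state that $\mathbb E\mathcal W_1(\nu,\nu_n)\ge c\sqrt{r_k(n)}$, by [1] for $k=2$ and [12] for $k\ge3$. So the right side is at least $c\sqrt{r_k(n)}$ for large $n$. Since $\mathbb E\mathcal W_2^2\ge(\mathbb E\mathcal W_1)^2$, the result follows. $\square$

## A.4 Proof of Theorem 4

As in [2, 5], we compare the transport cost with its linearization. Choose an orthonormal basis $(h_a)$ of $\mathcal H$ consisting of Lipschitz elements of $V$. Put

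$$\zeta_a=\sqrt n\,P_nh_a,\qquad S_\ell=\sum_{a\le\ell}\zeta_a^2.$$

**Proposition A4.** *There is a constant $C$ such that, for every $\varepsilon>0$ and some $\ell=\ell(\varepsilon)$,*

$$\limsup_{n\to\infty}\mathbb P(nR_n>CS_\ell+\varepsilon)\le\varepsilon.$$

*Proof of Theorem 4.* For Lipschitz $h$, Rademacher's theorem shows that

$$n(h/\sqrt n)^c-\sqrt n\,h\to|\nabla h|^2/4\quad\text{boundedly and almost everywhere}.\tag{A.14}$$

So for each $h$ in the span of the basis, (1) gives $nR_n\ge-\sqrt nP_nh-\|h\|_{\mathcal H}^2/4-o_p(1)$. Maximizing over finite nets of coefficients yields

$$nR_n\ge S_\ell-o_p(1)\quad\text{for every }\ell.\tag{A.15}$$

By the central limit theorem, Fatou's lemma and Theorem 1, $\sum_aP_*h_a^2\le\liminf_nn\mathbb ER_n<\infty$. This is the trace-class assertion.

For the upper bound, let $v$ be a smooth vector field with compact support in the interior of $\Omega$. A superscript $v$ will refer to the shifted sample $X_i+v(X_i)/\sqrt n$. The triangle inequality and the law of large numbers give

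$$\sqrt{nR_n}\le\|v\|_{L^2(P_*)}+\sqrt{nR_n^v}+o_p(1),\qquad\zeta_a^v=\zeta_a+P_*(v\cdot\nabla h_a)+o_p(1).$$

The density of a shifted point relative to $P_*$ is $1+O(n^{-1/2})$, uniformly. The likelihood ratio of the whole shifted sample therefore has bounded second moment. By the Cauchy–Schwarz inequality, an event of probability $\beta$ for the original sample has probability at most $C_v\sqrt\beta$ for the shifted one.

Fix $\ell_0$ and $\varepsilon\in(0,1)$. By tightness, there is a finite family of such fields of which one, with probability at least $1-\varepsilon$, lies within $\varepsilon$ of $-\sum_{a\le\ell_0}\zeta_a\nabla h_a$ in $L^2(P_*)$. For that field and any fixed $\ell\ge\ell_0$, Bessel's inequality gives

$$S_\ell^v\le2\varepsilon^2+2(S_\ell-S_{\ell_0})+o_p(1).$$

Apply Proposition A4 with a tolerance so small that it holds for all these shifted samples with probability at least $1-\varepsilon$. For the resulting $\ell\ge\ell_0$, with probability at least $1-2\varepsilon-o(1)$,

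$$\sqrt{nR_n}\le\sqrt{S_{\ell_0}}+2\varepsilon+C\sqrt{S_\ell-S_{\ell_0}+\varepsilon}.$$

Moreover $\mathbb E(S_\ell-S_{\ell_0})\le\sum_{a>\ell_0}P_*h_a^2$. Together with (A.15), this shows that $nR_n-S_{\ell_0}\to0$ in probability as first $n\to\infty$ and then $\ell_0\to\infty$.

Hence $nR_n$ converges in law to the squared norm of a centered Gaussian sequence with covariance $(P_*(h_ah_b))_{a,b}$. Diagonalizing this trace-class matrix completes the proof. $\square$

*Proof of Proposition A4.* Pulling back by $\Phi$ changes $R_n$ and the norm of $\mathcal H$ by bounded factors, which does not affect the argument. So we work in the setting of Appendix A.1. Choose $J=J(n)$ with $nt_J\to0$, and put $\mathcal F_n(M)=\{f\in\mathcal F:\mathcal E(f)\le M/n\}$. For $f=0$, the tails $T_i$ are constant and $\mathcal E(0)=t_J$. The suprema in Proposition A3 are thus at least $-\lambda t_J$, so Markov's inequality applies to them. Fix $\varepsilon\in(0,1)$.

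*Step 1: localization.* By (A.3) and Proposition A3 with $\lambda=c/2$, there is $M$ such that, with probability at least $1-\varepsilon$ for large $n$, every $f\notin\mathcal F_n(M)$ has $-P_nf^c<0$. On this event, the supremum defining $R_n$ may be restricted to $\mathcal F_n(M)$.

*Step 2: equicontinuity.* Fix $M'$. By Proposition A3,

$$\mathbb E\sup_{\mathcal F_n(M')}n|(P_*-P_n)\bar T_i|\le2\lambda M'+C_\lambda\sum_{j\ge i}4^{-j}N_j.$$

Choose $\lambda$, and then $i\ge1$, so that the right side is at most $\varepsilon^2$.

Let $\|f\|_\omega$ be the maximum of $|f|$ over all design points of stages up to $i$. There is $\beta>0$, depending on $i$, such that $\|f\|_\omega\le\beta$ implies $F_j=I_j$ and $I_j-2t_j\le I_i-2t_i$ for all $j\le i$. In that case $g_f=I_i+T_i$.

The functions $g_f$, $T_i$ and $I_i/\|f\|_\omega$ lie in one bounded Glivenko–Cantelli class, independent of $f$, $\omega$ and $J$. Indeed, truncating the maxima at stage $l\geq i$ changes them by at most $Ct_l$. On each level-$l$ cell, the truncations are fixed Lipschitz functions of boundedly many clipped affine functions, and clipped affine functions form a VC-subgraph class. Therefore, uniformly in $f$,

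$$|(P_*-P_n)(\bar g_f-\bar I_i-\bar T_i)|\le o_p(1)\,\mathbf E\big[\|f\|_\omega\mathbf 1\{\|f\|_\omega>\beta\}\big]\le o_p(1)\,\mathcal E(f).$$

The last step uses the bounded design densities, (A.5), and $|f|\mathbf 1\{|f|>\beta\}\le2|f-G|+4G^2/\beta$.

The map $f\mapsto\bar I_i$ is a fixed bounded linear operator from $L^1$ to a finite-dimensional space of bounded functions. So $|(P_*-P_n)\bar I_i|\le O_p(n^{-1/2})\|f\|_1$, uniformly in $f$. It follows that there is $\delta\in(0,\varepsilon)$ such that, with probability at least $1-2\varepsilon$ for large $n$,

$$n|(P_*-P_n)(\bar g_f-\bar g_{f'})|\le3\varepsilon\quad\text{whenever }f,f'\in\mathcal F_n(M')\text{ and }\sqrt n\|f-f'\|_1\le\delta.\tag{A.16}$$

*Step 3: a finite net.* There is a finite set $\mathcal N$ in the span of the basis with the following property. For large $n$, each $f\in\mathcal F_n(M)$ has some $h\in\mathcal N$ with

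$$\|\sqrt nf-h\|_1\le\delta,\qquad\|h\|_{\mathcal H}^2\le Cn\mathcal E(f)+\delta.\tag{A.17}$$

Indeed, take $f_n\in\mathcal F_n(M)$ along any sequence $n\to\infty$. By (A.5) and Rellich's theorem, a subsequence of $\sqrt nf_n$ converges in $L^1$ to some $h\in\mathcal H$ with $\|h\|_{\mathcal H}^2\le C\liminf n\mathcal E(f_n)$. If (A.17) failed for every member of an increasing sequence of finite sets with dense union in $\mathcal H$, a diagonal sequence of counterexamples would contradict this.

*Step 4: conclusion.* Fix $h\in\mathcal N$ and let $f'=h/\sqrt n$, which lies in $\mathcal F$ for large $n$. By Propositions A1 and A2 and (A.14), $n\mathcal E(f')\le C\|h\|_{\mathcal H}^2+o(1)$. We may thus take $M'=C(M+1)$ in Step 2, so that every $h$ used in (A.17) has $f'\in\mathcal F_n(M')$.

We next show that $\|\bar g_{f'}-f'\|_\infty=O(1/n)$. The upper bound follows from $g_{f'}\le(f')^c$. For the lower bound, take the largest $j$ with $t_j\ge K/n$, where $K$ is large in terms of $h$. For $l\le j$ we have $|D_l|,|B_{l,a}|\le C_h\sqrt{t_l/n}\le t_l$. So $j<\tau$, and $g_{f'}\ge H_j-3t_j\ge f'-O(1/n)$.

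Consequently $n(P_*-P_n)\bar g_{f'}=-\sqrt nP_nh+o_p(1)$. Choose $\ell$ such that $\mathcal N$ lies in the span of $h_1,\dots,h_\ell$. By (A.3), (A.16) and (A.17), with probability at least $1-4\varepsilon$ for large $n$,

$$nR_n\le\max_{h\in\mathcal N}\big\{-\sqrt nP_nh-c\|h\|_{\mathcal H}^2\big\}+C\varepsilon\le\frac{S_\ell}{4c}+C\varepsilon.$$

The constants $c$ and $C$ do not depend on $\varepsilon$, so rescaling $\varepsilon$ proves the proposition. $\square$
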